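\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp Determinant Asymptotics for Chords of Polytopes\\
in L\"owner Position and Stronger Counterexamples\\
to the Gonz\'alez Merino--Schymura Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n$-polytopes in L\"owner position with at most $\beta n$ vertices, we
determine the sharp exponential guarantee for the determinant of $n$ chords,
for every fixed $\beta\ge1$. The rate changes form at
$\beta_*=1/(1-\log2)$. It refutes a consequence of Gonz\'alez Merino and
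Schymura's Conjecture~4.8 that holds for all centrally symmetric polytopes.
In Behrend position, the rate known to be sharp for $\beta n$ diameters is
also sharp for $\beta n$ vertices if $\beta\ge8$, and fails if
$1<\beta<\beta_*$. The exact rate in Behrend position for $1<\beta<8$ is left
open.
\end{abstract}

\section{Introduction}

Makai \cite{Makai} conjectured that each convex body in $\R^n$ has a linear
image of diameter one whose volume is at least $\sqrt{\tau_n}/n!$, where
\[
 \tau_n=\frac{n+1}{2^n}.
\]
Gonz\'alez Merino and Schymura \cite{GMS} proposed to prove this by selecting
$n$ diameters. Their Conjecture~4.8 says that if unit vectors satisfy
$\sum_i\lambda_iu_iu_i^\top=I_n$ with $\lambda_i\ge0$, then some $n$ of them
have squared determinant at least $\tau_n$. Aliev \cite{Aliev} proved this for
$n=3$. Zhang \cite{Zhang} showed that it fails for all large $n$, noting that
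this also follows from a construction of Pe{\l}czy\'nski and Szarek
\cite{PS}. He proved that for $\alpha n$ vectors, with $\alpha>1$ fixed, the
optimal guarantee is $(f_\alpha+o(1))^n$, where
\[
 f_\alpha=\left(1-\frac1\alpha\right)^{\alpha-1}.
\]
The lower bound here is the refinement in \cite{PS} of the Dvoretzky--Rogers
bound $n!/n^n$ \cite{DR}; see also \cite{FNZ,GMS}.

The bodies behind these counterexamples are the centrally symmetric polytopes
$\operatorname{conv}\{\pm u_i\}$, which spend two vertices on each diameter. A
general polytope with $N$ vertices may have as many as $\binom N2$ diameters,
and any of its chords may be used to bound its volume. This suggests the
following question.
\begin{center}
\begin{minipage}{0.88\linewidth}\centering\itshape
How small can all determinants of $n$ chords be in a normalised $n$-polytope
with $N$ vertices?
\end{minipage}
\end{center}

Let $K\subset\R^n$ be an $n$-polytope with vertices $p_1,\dots,p_N$. Write
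$u_{ij}=p_i-p_j$ and $\hat p_i=(p_i,1)\in\R^{n+1}$, and put
\begin{align*}
 \Delta(K)&=\max\det(u_{i_1j_1},\dots,u_{i_nj_n})^2,\\
 \kappa(K)&=\max\Bigl\{\det\sum_{i<j}\lambda_{ij}u_{ij}u_{ij}^\top:
     \lambda_{ij}\ge0,\ \sum_{i<j}\lambda_{ij}=n\Bigr\},\\
 \Lambda(K)&=\max\Bigl\{\det\sum_it_i\hat p_i\hat p_i^\top:
     t_i\ge0,\ \sum_it_i=n+1\Bigr\}.
\end{align*}
By convexity, admitting further points of $K$ changes none of these numbers.
An invertible affine map multiplies all three by the same factor. The quantity
$\kappa$ comes from \cite[Appendix~A.3]{Zhang}; it equals $1$ when $K$ has
diameter one and is in Behrend position, that is, when $K-K$ has the unit ball
as its L\"owner ellipsoid. By John's theorem \cite{John},
$\Lambda(K)=(n+1)^{n+1}/n^n$ when $K$ itself is in L\"owner position.

We have $\operatorname{vol}(K)\ge\sqrt{\Delta(K)}/n!$; see the proof of
\cite[Theorem~1.4]{GMS}. Moreover, as explained in Section~\ref{sec:compare},
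\begin{equation}\label{eq:chain}
 \text{Conjecture 4.8}\quad\Longrightarrow\quad
 \Delta\ge\tau_n\kappa\quad\Longrightarrow\quad\Delta\ge\Lambda .
\end{equation}
The middle inequality would give Makai's bound. The last would give Barthe's
theorem \cite{Barthe} that simplices have the least volume in L\"owner
position. Both are equalities for simplices. The last inequality holds for
every centrally symmetric polytope, so the bodies above cannot refute it.
Define
\[
 \cL(N,n)=\inf\frac{\Delta(K)}{\Lambda(K)},\qquad
 \cC(N,n)=\inf\frac{\Delta(K)}{\kappa(K)},
\]
the infima being over $n$-polytopes with at most $N$ vertices. With natural
logarithms, set
\[
 \beta_*=\frac1{1-\log2}\approx3.259,\qquad
 \theta=\frac{e\log2}2\approx0.942,\qquad
 g_\beta=\begin{cases}\theta^{\beta-1},&1\le\beta\le\beta_*,\\
 2f_\beta,&\beta\ge\beta_*.\end{cases}
\]
The function $g$ is continuous, and $g_\beta<1$ for $\beta>1$.

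\begin{theorem}\label{thm:main}
Let $N>n\ge1$ and $\beta=N/(n+1)$. Then
\[
 g_\beta^{\,n+1}\le\cL(N,n)\le g_\beta^{\,n+1}N^{5\sqrt n}.
\]
In particular, if $N_n>n$ and $N_n/n\to\beta\in[1,\infty)$, then
$\cL(N_n,n)^{1/n}\to g_\beta$.
\end{theorem}

Thus even the weakest statement in \eqref{eq:chain} fails exponentially with
$(1+\varepsilon)n$ vertices, and the exponent of the failure is known exactly.
For $\beta>1$, the known selection bounds give a smaller rate. They yield
$f_\beta$ when applied to the $\hat p_i$, and $2/e$ when applied to the
$u_{ij}$.

In Behrend position, the bound of \cite{PS} counts diameters, and gives only
the rate $1/e$ when there are quadratically many. The symmetric Haar polytopes
with $\beta n$ vertices have rate $f_{\beta/2}$. For $\beta\ge8$ we close the
gap between these two rates.

\begin{theorem}\label{thm:behrend}
If $N\ge8n$, then
\begin{equation}\label{eq:vertex-bound}
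 \cC(N,n)\ge\left(1-\frac nN\right)^{N-n}.
\end{equation}
For every fixed $\beta>1$,
$\limsup_n\cC(\lfloor\beta n\rfloor,n)^{1/n}\le g_\beta/2$. Consequently,
\[
 \cC(\lfloor\beta n\rfloor,n)^{1/n}\longrightarrow f_\beta
 \qquad(\beta\ge8),
\]
while for $1<\beta<\beta_*$ the inequality \eqref{eq:vertex-bound} is false
for $N=\lfloor\beta n\rfloor$ and all large $n$.
\end{theorem}

Close to the simplex, the failure of the conjectured bound is exponential in
the number of extra vertices, uniformly in the dimension.

\begin{theorem}\label{thm:few}
For $1\le k\le2n$,
\[
 \frac{(e/4)^k}{4(k+2)}\le\frac{\cC(n+1+k,n)}{\tau_n}
 \le\theta^k(2k)^{5\sqrt k}.
\]
\end{theorem}

The two bases in Theorem~\ref{thm:few} differ, and we do not determine the
exact rate of $\cC$ for $1<\beta<8$. Zhang \cite{Zhang} deduces Makai's
conjecture itself from a strong-slicing theorem; nothing here depends on that
input.

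Our upper bounds use Haar frames and high moments, following \cite{Zhang}. We
take the rows of the frame as vertices without symmetrising, and below
$\beta_*$ we form iterated pyramids (Section~\ref{sec:haar}). The lower bounds
project along one chord at a time, as in \cite{DR}, and optimise the weights
again after each projection. The gain comes from the fact that the projection
identifies the two ends of the chord. Section~\ref{sec:lower} turns this into
an inequality with one factor for each vertex, which gives
Theorem~\ref{thm:main} in Section~\ref{sec:main}. Section~\ref{sec:behrend}
treats Behrend position. Induction on an optimised quotient is reminiscent of
Gurvits's capacity method \cite{Gurvits}, and comparing determinants with the
John relaxation is the basis of Nikolov's algorithm \cite{Nikolov}. The
constant $\theta$ also occurs, through the same one-variable optimisation, in
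work on Nash social welfare with identical valuations \cite[Lemma~2]{BKV}.

\section{A lower bound for all polytopes}\label{sec:lower}

We use the definitions of $\Delta$, $\kappa$ and $\Lambda$ for labelled
families $P=(p_1,\dots,p_N)$, in which points may repeat. In dimension zero,
$\Delta=1$. If $u_{ij}\ne0$ and $\Pi$ is the orthogonal projection onto
$u_{ij}^\perp$, then
\begin{equation}\label{eq:project}
 \Delta(P)\ge|u_{ij}|^2\,\Delta(\Pi P).
\end{equation}

\subsection{An inequality with one factor for each vertex}

Put $t_*=1/\log2-1=1/(\beta_*-1)$ and
\[
 \varphi(t)=\begin{cases}1+t,&0\le t\le t_*,\\
 (1+t_*)2^{t-t_*}=2^t/\theta,&t\ge t_*.\end{cases}
\]
This function is continuously differentiable. With $v=(t-t_*)_+$,
\begin{equation}\label{eq:phi}
 \varphi(t)=2^v(1+t-v),\qquad\varphi'(t)=2^v .
\end{equation}
Since $\varphi$ is convex, its tangent at $1+t_*$ gives $\varphi(t)\ge2t$.
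Since $\log\varphi$ is concave and vanishes at $0$, we have
$\varphi(s+t)\le\varphi(s)\varphi(t)$. Concavity also gives
$\varphi(t)\le2^t/\theta$ for all $t\ge0$.

\begin{proposition}\label{prop:weighted}
For $n\ge0$, every family $P$ in $\R^n$ and all $t_1,\dots,t_N\ge0$ satisfy
\[
 2^{n+1}\det\sum_it_i\hat p_i\hat p_i^\top\le\Delta(P)\prod_i\varphi(t_i).
\]
\end{proposition}

\begin{proof}
We argue by induction on $n$. For $n=0$ the assertion is
$2\sum t_i\le\varphi(\sum t_i)\le\prod\varphi(t_i)$.

Let $n\ge1$. We may assume that $P$ affinely spans $\R^n$. Write
$A=\sum t_i\hat p_i\hat p_i^\top$. As $\varphi$ grows exponentially, the
quotient $\det A/\prod\varphi(t_i)$ attains a positive maximum on
$[0,\infty)^N$, and it suffices to treat a maximiser. Put
$a_{ij}=\hat p_i^\top A^{-1}\hat p_j$. Differentiation gives
\[
 a_{ii}=\varphi'(t_i)/\varphi(t_i)\qquad\text{whenever }t_i>0.
\]
The matrix $(\sqrt{t_it_j}\,a_{ij})$, indexed by the labels of positive
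weight, is an orthogonal projection of rank $n+1\ge2$. Its largest eigenvalue
is not simple, so by Perron's theorem its entries are not all positive. Hence
there are $i\ne j$ with $t_i,t_j>0$ and $a_{ij}\le0$. In particular,
$p_i\ne p_j$.

Project along $u_{ij}$, so that $p_i$ and $p_j$ become a single point. Give
this point a weight $t'\in[0,t_i+t_j]$, to be chosen below, and keep the other
weights. Let $A'$ be the resulting $n\times n$ moment matrix, and put
$\sigma=t_i+t_j-t'$. Then $A'$ is the compression of
$A-\sigma\hat p_i\hat p_i^\top$ to $y^\perp$, where $y=\hat p_i-\hat p_j$. By
the Sherman--Morrison formula,
\begin{align*}
 |u_{ij}|^2\det A'
 &=y^\top\operatorname{adj}(A-\sigma\hat p_i\hat p_i^\top)\,y\\
 &=\det A\,\bigl(a_{ii}+a_{jj}-2a_{ij}-\sigma(a_{ii}a_{jj}-a_{ij}^2)\bigr)\\
 &\ge\det A\,(a_{ii}+a_{jj}-\sigma a_{ii}a_{jj}).
\end{align*}
With $v=(t_i-t_*)_++(t_j-t_*)_+$, formula \eqref{eq:phi} gives
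\[
 \varphi(t_i)\varphi(t_j)\,(a_{ii}+a_{jj}-\sigma a_{ii}a_{jj})=2^v(2-v+t').
\]

We can choose $t'$ so that the right side is at least $2\varphi(t')$. If
$v\le1$, take $t'=0$. The function $2^v(2-v)$ is log-concave and equals $2$ at
both ends of $[0,1]$. If $v>1$, take $t'=t_*+v-1$, which is at most
$t_i+t_j$. Then $2^v(2-v+t')=2^v(1+t_*)=2\varphi(t')$.

With this choice, the induction hypothesis and \eqref{eq:project} give
\[
 2^n\,\frac{2\varphi(t')\det A}{\varphi(t_i)\varphi(t_j)}
 \le2^n|u_{ij}|^2\det A'
 \le\Delta(P)\,\varphi(t')\prod_{l\ne i,j}\varphi(t_l),
\]
which is the assertion.
\end{proof}

\subsection{Choosing the scale}

\begin{proposition}\label{prop:lower}
If $N>n\ge1$ and $\beta=N/(n+1)$, then $\cL(N,n)\ge g_\beta^{\,n+1}$.
\end{proposition}

\begin{proof}
Take weights attaining $\Lambda(K)$, and add labels of weight zero until there
are $N$. Multiply the weights by $\beta t$, where $t>0$, so that their mean is
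$t$. Proposition~\ref{prop:weighted} and the concavity of $\log\varphi$ give
\[
 \frac{\Delta(K)}{\Lambda(K)}\ge
 \bigl(2\beta t\,\varphi(t)^{-\beta}\bigr)^{n+1}.
\]
For $t=1/(\beta\log2)$, the bound $\varphi(t)\le2^t/\theta$ shows that the
base is at least $\theta^{\beta-1}$. If $\beta\ge\beta_*$, take instead
$t=1/(\beta-1)\le t_*$. The base then equals $2f_\beta$.
\end{proof}

\section{Constructing polytopes from Haar frames}\label{sec:haar}

\subsection{Random projections of a simplex}

Let $m\ge n$, and let $Y$ be a fixed $n\times n$ block of a Haar-distributed
$m\times n$ matrix with orthonormal columns. We use the moment formula
\begin{equation}\label{eq:moments}
 \E(\det Y)^{2s}=\prod_{\ell=0}^{s-1}
 \frac{(n+2\ell)!\,(m-n+2\ell)!}{(2\ell)!\,(m+2\ell)!}
 \qquad(s=1,2,\dots)
\end{equation}
of \cite[Lemma~4.1]{Zhang}, a consequence of the matrix-beta integral
\cite[Section~3.3]{Muirhead}. The factor with index $\ell$ is at most
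$\binom mn^{-1}\binom{n+2\ell}{2\ell}\le\binom mn^{-1}(n+1)^{2\ell}$. Hence
\begin{equation}\label{eq:moment-bound}
 \E(\det Y)^{2s}\le\binom mn^{-s}(n+1)^{s(s-1)}.
\end{equation}

\begin{proposition}\label{prop:haar}
If $n\ge1$, $N\ge n+2$ and $\beta=N/(n+1)$, then
\[
 \cL(N,n)\le(2f_\beta)^{n+1}N^{4\sqrt n}.
\]
\end{proposition}

\begin{proof}
Let the columns of $Q\in\R^{N\times n}$ be a Haar orthonormal $n$-frame in
$\mathbf1^\perp\subset\R^N$. Let $K$ be the convex hull of the rows
$p_1,\dots,p_N$ of $Q$. Then $\sum p_i=0$ and $\sum p_ip_i^\top=I_n$. Writing
$d=n+1$ and using equal weights, we get
\begin{equation}\label{eq:Lambda-haar}
 \Lambda(K)\ge N(d/N)^d.
\end{equation}

For a set $F$ of $n$ pairs, let $B_F$ be the $n\times N$ matrix with rows
$e_i-e_j$, $\{i,j\}\in F$. The corresponding chords are the rows of $B_FQ$.
Their determinant vanishes unless $F$ is a forest. For a forest,
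$O_F=(B_FB_F^\top)^{-1/2}B_F$ has orthonormal rows in $\mathbf1^\perp$, and
Hadamard's inequality gives
\[
 \det(B_FQ)^2=\det(B_FB_F^\top)\det(O_FQ)^2\le2^n\det(O_FQ)^2.
\]
By orthogonal invariance, $O_FQ$ is distributed as $Y$ with $m=N-1$. There are
at most $N^{2n}$ forests, so \eqref{eq:moment-bound} yields
\[
 \E\,\Delta(K)^s\le N^{2n}\,2^{ns}\binom{N-1}n^{-s}N^{s(s-1)}.
\]
Take $s=\lceil\sqrt n\,\rceil$. Some realisation then satisfies
$\Delta(K)\le2^n\binom{N-1}n^{-1}N^{3\sqrt n}$.

Finally, $\binom{N-1}n=\frac dN\binom Nd$ and
$\binom Nd\ge(N+1)^{-1}(N/d)^df_\beta^{-d}$. Together with
\eqref{eq:Lambda-haar}, these give
\[
 \frac{\Delta(K)}{\Lambda(K)}\le\frac{2^n(N+1)}d\,f_\beta^dN^{3\sqrt n}
 \le(2f_\beta)^dN^{4\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Pyramids}

The preceding construction is not optimal when $\beta<\beta_*$. It is then
better to place all the extra vertices in a face of smaller dimension.

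\begin{lemma}\label{lem:pyramid}
For $N>n\ge0$ we have $\cL(N+1,n+1)\le\cL(N,n)$, where $\cL(N,0)=1$.
\end{lemma}

\begin{proof}
Let $K'$ be the pyramid with base $K\times\{0\}$ and apex $e_{n+1}$. Among
$n+1$ independent differences of vertices of $K'$, at least one involves the
apex. Adding or subtracting it turns every other difference involving the apex
into a difference of vertices of $K$. Expanding along the last coordinate
gives $\Delta(K')\le\Delta(K)$. Keeping the optimal weights on $K$ and giving
the apex weight one gives $\Lambda(K')\ge\Lambda(K)$.
\end{proof}

\begin{proposition}\label{prop:pyramids}
Let $n\ge1$ and $N=n+1+k$, where $1\le k\le(\beta_*-1)(n+1)$. Then
\[
 \cL(N,n)\le2\theta^k\min\bigl\{N^{4\sqrt n},(2k)^{4\sqrt k}\bigr\}.
\]
\end{proposition}

\begin{proof}
Put $d=\lceil t_*k\rceil$, so that $d\le\min\{n+1,k\}$.
Lemma~\ref{lem:pyramid} gives $\cL(N,n)\le\cL(d+k,d-1)$. If $d=1$, then
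$k\le2$ and $\cL(d+k,0)=1\le2\theta^k$. If $d\ge2$, apply
Proposition~\ref{prop:haar}. Its main factor is
\[
 (2f_{1+k/d})^d=2^d\left(1+\frac dk\right)^{-k}
 \le2\left(\frac{2^{t_*}}{1+t_*}\right)^k=2\theta^k,
\]
and its remaining factor $(d+k)^{4\sqrt{d-1}}$ is at most the stated minimum.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:lower}. For $\beta=1$, the upper
bound follows from Lemma~\ref{lem:pyramid}. For $1<\beta\le\beta_*$ it follows
from Proposition~\ref{prop:pyramids}, since $g_\beta^{\,n+1}=\theta^{N-n-1}$.
For $\beta\ge\beta_*$ it follows from Proposition~\ref{prop:haar}.

For the limit, note that
\[
 (\log f_\beta)'=\log\left(1-\frac1\beta\right)+\frac1\beta,\qquad
 (\log f_\beta)''=\frac1{\beta^2(\beta-1)}>0.
\]
Substituting $1-1/\beta_*=\log2$ shows that $(\beta-1)\log\theta$ is the
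tangent to $\log(2f_\beta)$ at $\beta_*$. Thus $g$ is continuous, and the
limit follows from the two bounds.
\end{proof}

Strict convexity also shows that
\begin{equation}\label{eq:strict}
 g_\beta<2f_\beta\qquad(1<\beta<\beta_*).
\end{equation}

\section{Polytopes in Behrend position}\label{sec:behrend}

\subsection{Comparing the two normalisations}\label{sec:compare}

Let $P$ affinely span $\R^n$, and let $\lambda_{ij}=\lambda_{ji}$ attain
$\kappa(P)$. After a linear map,
\begin{equation}\label{eq:normal}
 \sum_{i<j}\lambda_{ij}u_{ij}u_{ij}^\top=I_n,\qquad
 \sum_{i<j}\lambda_{ij}=n,\qquad\kappa(P)=1.
\end{equation}
Differentiating the determinant towards a single pair gives $|u_{ij}|\le1$ for
all $i,j$. Taking traces shows that $|u_{ij}|=1$ whenever $\lambda_{ij}>0$. In
that case we call $i$ and $j$ \emph{neighbours}.

Thus the diameters form a unit decomposition of the identity. By
Carath\'eodory's theorem, at most $\binom{n+1}2$ of them are needed. This
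gives the first implication in \eqref{eq:chain}. It also shows that every
polytope with $\Delta<\tau_n\kappa$ supplies a counterexample to
Conjecture~4.8. The second implication follows from the next lemma.

\begin{lemma}\label{lem:jung}
Every $n$-polytope satisfies $\Lambda\le\tau_n\kappa$. Hence
$\cC(N,n)\le\tau_n\cL(N,n)$.
\end{lemma}

\begin{proof}
For weights of sum $n+1$ we have
$\det\sum t_i\hat p_i\hat p_i^\top=(n+1)^{n+1}\det\Sigma$, where $\Sigma$ is
the covariance of the distribution $t_i/(n+1)$ on the vertices. In the
position \eqref{eq:normal}, Jung's theorem places the vertices in a ball of
squared radius $n/(2n+2)$. Hence $\tr\Sigma\le n/(2n+2)$ and
$\det\Sigma\le(2n+2)^{-n}$.
\end{proof}

If $K$ is centrally symmetric and in L\"owner position, then $K-K=2K$, and the
Dvoretzky--Rogers lemma gives $\Delta/\Lambda\ge4^nn!/(n+1)^{n+1}$. The right
side equals $1$ at $n=1$, and its successive quotients are
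$4(1-\frac1{n+2})^{n+2}\ge1$. So all such polytopes satisfy
$\Delta\ge\Lambda$, as claimed in the introduction.

\subsection{Projecting along a diameter}

Write $\rho(P)=\log(\Delta(P)/\kappa(P))$, so that $\rho=0$ in dimension one.
In the rest of this subsection $n\ge2$, and $P$ is normalised as in
\eqref{eq:normal}.

\begin{lemma}\label{lem:step}
Let $i,j$ be neighbours, and let $\Pi$ project onto $u_{ij}^\perp$. Suppose
that weights $\mu_{ab}\ge0$ satisfy
\[
 \sum_{a<b}\mu_{ab}u_{ab}u_{ab}^\top=I_n-T,\qquad
 \sum_{a<b}\mu_{ab}\le n-\omega,\qquad\det(I_n-\Pi T\Pi)>0.
\]
Then there is a spanning family $P'$ of $N-1$ points in dimension $n-1$ with
\begin{equation}\label{eq:step}
 \rho(P)\ge\rho(P')+\log\det(I_n-\Pi T\Pi)+\omega-1.
\end{equation}
If $\mu$ vanishes on all pairs meeting $\{i,j\}$, then $P'$ can be taken to
have $N-2$ points.
\end{lemma}

\begin{proof}
Let $P'$ be $\Pi P$ with $i$ and $j$ identified. In the second case, omit the
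identified point. By \eqref{eq:project}, $\Delta(P)\ge\Delta(P')$. The weights
$\mu$ give a positive definite moment matrix for the chords of $P'$, so $P'$
spans. Rescaling them to total weight $n-1$ gives
\[
 \kappa(P')\ge\left(\frac{n-1}{n-\omega}\right)^{n-1}\det(I_n-\Pi T\Pi)
 \ge e^{\omega-1}\det(I_n-\Pi T\Pi),
\]
where we used $\log x\ge1-1/x$.
\end{proof}

Put $\psi(x)=-\log(1-x)-x=\sum_{r\ge2}x^r/r$, and let $\|\cdot\|$ be the
Frobenius norm. If $S\succeq0$ and $\|S\|\le x<1$, then $\tr S^r\le x^r$ for
$r\ge2$, so $\log\det(I-S)\ge-\tr S-\psi(x)$. Suppose that
$0\le\mu\le\lambda$. Then $T\succeq0$, and we may take $\omega=\tr T$. Since
$\tr T-\tr\Pi T\Pi=\langle u_{ij},Tu_{ij}\rangle$, inequality \eqref{eq:step}
gives
\begin{equation}\label{eq:removal}
 \rho(P)\ge\rho(P')-1+\langle u_{ij},Tu_{ij}\rangle-\psi(x)
 \qquad\text{if }\|\Pi T\Pi\|\le x<1.
\end{equation}

We shall remove weight at the ends of the chosen diameter. Define
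\[
 T_i=\sum_l\lambda_{il}u_{il}u_{il}^\top,\qquad
 w_i=\frac12\sum_l\lambda_{il},\qquad\text{so that}\quad\sum_iw_i=n.
\]
If $l,l'$ are neighbours of $i$, the diameter bound gives
\begin{equation}\label{eq:angles}
 \langle u_{il},u_{il'}\rangle=1-\tfrac12|u_{ll'}|^2=\tfrac12+\eta_{ll'},
 \qquad0\le\eta_{ll'}\le\tfrac12,\qquad\eta_{ll}=\tfrac12.
\end{equation}
If $w_i>0$, choose $l,l'$ independently with probabilities
$\nu_l=\lambda_{il}/(2w_i)$, and put
\[
 \varepsilon_i=\E\,\eta_{ll'},\qquad X_i=w_i\sqrt{1+16\varepsilon_i}.
\]
If $w_i=0$, put $X_i=0$.

\begin{lemma}\label{lem:star}
Suppose $w_i>0$.
\begin{enumerate}
\item[(a)] For every neighbour $j$ of $i$, the projection $\Pi$ onto
$u_{ij}^\perp$ satisfies $\|\Pi T_i\Pi\|\le X_i/2$.
\item[(b)] Some neighbour $j$ satisfies
$\langle u_{ij},T_iu_{ij}\rangle\ge\frac49X_i$.
\item[(c)] $\sum_j\lambda_{ij}\bigl(\langle u_{ij},T_iu_{ij}\rangle
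-\tfrac12\lambda_{ij}\bigr)\ge w_i^2+\frac18(X_i^2-w_i^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index from $w_i$ and $\varepsilon_i$. By \eqref{eq:angles},
$\E\eta^2\le\varepsilon/2$.

Put $b_{ll'}=\langle\Pi u_{il},\Pi u_{il'}\rangle$. Then
\[
 b_{ll'}=\tfrac12+\eta_{ll'}-(\tfrac12+\eta_{jl})(\tfrac12+\eta_{jl'})
 \le\tfrac14+\eta_{ll'}.
\]
By polarisation, $4b_{ll'}\ge-|\Pi u_{ll'}|^2\ge-1$. Therefore
\[
 \|\Pi T_i\Pi\|^2=4w^2\,\E b^2\le4w^2\,\E(\tfrac14+\eta)^2
 \le4w^2(\tfrac1{16}+\varepsilon)=X_i^2/4,
\]
which is (a).

Next,
\begin{equation}\label{eq:star-average}
 \sum_j\lambda_{ij}\langle u_{ij},T_iu_{ij}\rangle
 =4w^2\,\E(\tfrac12+\eta)^2.
\end{equation}
By Jensen's inequality, some $j$ has
$\langle u_{ij},T_iu_{ij}\rangle\ge\frac w2(1+2\varepsilon)^2$. The function
$(1+2\varepsilon)^4/(1+16\varepsilon)$ has its minimum at $\varepsilon=1/12$,
where it equals $343/432>(8/9)^2$. This proves (b).

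The diagonal terms give $\E\eta^2\ge\frac14\sum\nu_l^2$, that is,
$\frac12\sum_j\lambda_{ij}^2\le8w^2\,\E\eta^2$. By \eqref{eq:star-average},
the sum in (c) is at least
\[
 4w^2(\tfrac14+\varepsilon-\E\eta^2)\ge w^2(1+2\varepsilon)
 =w^2+\tfrac18(X_i^2-w^2).\qedhere
\]
\end{proof}

\subsection{Counting vertices instead of diameters}

\begin{lemma}\label{lem:scalar}
Let $H(w)=w^2-w\psi(w)$. If $0<z\le1/8$ and $0\le w\le X\le5/16$, then
\[
 w^2+\tfrac18(X^2-w^2)-w\psi(X)\ge H(z)+H'(z)(w-z).
\]
\end{lemma}

\begin{proof}
The function $H''(w)=4-(1-w)^{-1}-(1-w)^{-2}$ is concave and decreasing, with
$H''(5/16)=52/121>0$ and $H''(1/8)=76/49>3/2$. Hence
$H''(z+s(w-z))\ge\frac32(1-s)$ for $0\le s\le1$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
 H(w)-H(z)-H'(z)(w-z)\ge\tfrac32(w-z)^2\int_0^1(1-s)^2\,ds
 =\tfrac12(w-z)^2.
\end{equation}
Also,
\[
 \psi(X)-\psi(w)=\int_w^X\frac{x\,dx}{1-x}\le\frac8{11}(X^2-w^2).
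\]
So the left side of the asserted inequality is at least
$H(w)-\frac8{11}y(X^2-w^2)$, where $y=w-11/64$. If $y\le0$, we are done by
\eqref{eq:taylor}. If $y>0$, then
\[
 \tfrac8{11}\,y\,(X^2-w^2)\le\tfrac{25}{352}\,y\le\tfrac3{32}\,y
 \le\tfrac12\bigl(y+\tfrac3{64}\bigr)^2\le\tfrac12(w-z)^2,
\]
and \eqref{eq:taylor} again completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:behrend}]
Put $G(N,n)=(N-n)\log(1-n/N)$. We show by induction on $n$ that
$\rho(P)\ge G(N,n)$ for every spanning family of $N\ge8n$ points in $\R^n$.
This gives \eqref{eq:vertex-bound}, since points may repeat. The case $n=1$
holds because $G\le0$.

Let $n\ge2$ and $z=n/N\le1/8$. The function $G$ is jointly convex, being the
perspective of $x\log x$ composed with a linear map. Its partial derivatives
are $\partial_NG=-\psi(z)$ and $\partial_nG=-\log(1-z)-1$. Therefore
\begin{equation}\label{eq:tangent}
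\begin{aligned}
 G(N-1,n-1)&\ge G(N,n)+1-z,\\
 G(N-2,n-1)&\ge G(N,n)+1-z+\psi(z).
\end{aligned}
\end{equation}
Since $N-2\ge8(n-1)$, the induction hypothesis applies to both kinds of family
in Lemma~\ref{lem:step}.

\smallskip
\emph{Case 1: $X_i\ge\frac52z$ for some $i$.}
Choose $j$ as in Lemma~\ref{lem:star}(b). Multiply the weights of the pairs
containing $i$ by $1-s$, where $s=5z/(2X_i)\le1$. Then $T=sT_i$, and
\[
 \langle u_{ij},Tu_{ij}\rangle\ge\tfrac{10}9z,\qquad
 \|\Pi T\Pi\|\le\tfrac54z.
\]
The bound $\psi(x)\le x^2/2+x^3/(3-3x)$ gives $\psi(5/32)<0.0138<1/72$. As
$\psi(x)/x$ is increasing, $\psi(\frac54z)\le z/9$. Thus \eqref{eq:removal}
yields
\[
 \rho(P)\ge G(N-1,n-1)-1+z\ge G(N,n).
\]

\smallskip
\emph{Case 2: $X_i<\frac52z$ for all $i$.}
Then $w_i\le X_i\le5/16$ for all $i$. For neighbours $i,j$, delete the weight
of every pair meeting $\{i,j\}$. This corresponds to
$T=T_i+T_j-\lambda_{ij}u_{ij}u_{ij}^\top$, and Lemma~\ref{lem:star}(a) gives
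$\|\Pi T\Pi\|\le(X_i+X_j)/2$. By \eqref{eq:removal} and the convexity of
$\psi$,
\[
 \rho(P)\ge G(N-2,n-1)-1+\Gamma_{ij}+\Gamma_{ji},\qquad
 \Gamma_{ij}=\langle u_{ij},T_iu_{ij}\rangle-\tfrac12\lambda_{ij}
 -\tfrac12\psi(X_i).
\]
Lemmas~\ref{lem:star}(c) and~\ref{lem:scalar}, together with $\sum_iw_i=Nz$,
give
\begin{align*}
 \sum_{i<j}\lambda_{ij}(\Gamma_{ij}+\Gamma_{ji})
 &\ge\sum_i\Bigl(w_i^2+\tfrac18(X_i^2-w_i^2)-w_i\psi(X_i)\Bigr)\\
 &\ge NH(z)=n\bigl(z-\psi(z)\bigr).
\end{align*}
The weights $\lambda_{ij}$ sum to $n$, so some pair of neighbours has
$\Gamma_{ij}+\Gamma_{ji}\ge z-\psi(z)$. The second line of \eqref{eq:tangent}
now gives $\rho(P)\ge G(N,n)$. This proves \eqref{eq:vertex-bound}.

\smallskip
Theorem~\ref{thm:main} and Lemma~\ref{lem:jung} give the upper limit
$g_\beta/2$, because $\tau_n^{1/n}\to1/2$. For $N=\lfloor\beta n\rfloor$, the
$n$-th root of the right side of \eqref{eq:vertex-bound} tends to $f_\beta$.
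This equals $g_\beta/2$ for $\beta\ge8$. By \eqref{eq:strict}, it exceeds
$g_\beta/2$ for $1<\beta<\beta_*$.
\end{proof}

\subsection{Few extra vertices}

Near the simplex, discarding weight loses too much. We move it instead to the
chords between the neighbours of a vertex, by the star--mesh transformation of
electrical networks.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
The upper bound follows from Lemma~\ref{lem:jung} and
Proposition~\ref{prop:pyramids}.

For the lower bound, let $P$ have $N=n+1+k$ points and be normalised as in
\eqref{eq:normal}, with $n\ge2$. Put $M=N-1=n+k$. Choose $i$ with
$w_i\ge n/N$, and set
\[
 \nu_l=\frac{\lambda_{il}}{2w_i},\qquad
 \bar u=\sum_l\nu_lu_{il},\qquad a=|\bar u|^2,\qquad
 \sigma=\frac{2n}N\le2w_i .
\]
Since $\sum\nu_l^2\ge1/M$, formula \eqref{eq:angles} gives
$a\ge\frac12(1+1/M)$.

Subtract $\sigma\nu_l$ from the weight of each pair $\{i,l\}$, and add
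$\sigma\nu_l\nu_{l'}$ to each pair $\{l,l'\}$ of distinct neighbours of $i$.
The new weights are nonnegative. The identity
\[
 \sum_l\nu_lu_{il}u_{il}^\top
 =\bar u\bar u^\top+\sum_{l<l'}\nu_l\nu_{l'}u_{ll'}u_{ll'}^\top
\]
shows that $T=\sigma\bar u\bar u^\top$. The total weight decreases by
\[
 \omega=\frac\sigma2\Bigl(1+\sum_l\nu_l^2\Bigr)\ge\frac nM=1-\frac kM.
\]
Some neighbour $j$ has $\langle u_{ij},\bar u\rangle\ge a$. For this
neighbour,
\begin{align*}
 \det(I_n-\Pi T\Pi)&\ge1-\sigma a(1-a)\ge1-\frac{n(M-1)}{2M^2}\\
 &=\frac{M+1}{2M}\left(1+\frac kM-\frac{2k}{M(M+1)}\right).
\end{align*}
The last bracket is at least $1$, and $\log$ is $1$-Lipschitz on $[1,\infty)$.
With $h(x)=x-\log(1+x)$, Lemma~\ref{lem:step} therefore gives
\[
 \rho(P)\ge\rho(P')+\log\frac{M+1}{2M}-h\!\left(\frac kM\right)
 -\frac{2k}{M(M+1)}.
\]

The family $P'$ has the same value of $k$. Iterate down to dimension one, so
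that $M$ runs through $k+2,\dots,k+n$. We have
\[
 \prod_{M=k+2}^{k+n}\frac{M+1}{2M}=\frac{n+k+1}{(k+2)2^{n-1}}
 \ge\frac{2\tau_n}{k+2},\qquad
 \sum_{M\ge k+2}\frac{2k}{M(M+1)}\le2,
\]
and, since $h$ is increasing,
\[
 \sum_{M\ge k+2}h\!\left(\frac kM\right)\le k\int_0^1\frac{h(x)}{x^2}\,dx
 =k(2\log2-1).
\]
Hence $\Delta(P)/\kappa(P)\ge2e^{-2}(k+2)^{-1}(e/4)^k\tau_n$. This also holds
for $n=1$, where the quotient is $1$. As $2e^{-2}>1/4$, the theorem follows.
\end{proof}

It remains open whether $\cC(\lfloor\beta n\rfloor,n)^{1/n}\to g_\beta/2$ for
$1<\beta<8$. If so, the two normalisations would have their transition at the
same ratio $\beta_*$, and $\theta$ would be the correct base in
Theorem~\ref{thm:few}.

\end{document}
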